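# Near-Optimal Distance Certificates from Noisy Point Clouds via a Shannon Integral of the Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many noisy scans are needed to certify a distance $d$ from unknown obstacles while giving away only a small extra margin $\varepsilon$. Obstacles lie in two or three dimensions, move with bounded speed, and need not be smooth or convex. Scans are Poisson point clouds that cover the obstacle boundary and contain clutter of known rate. The position noise may have any known law whose spectrum has a radial, positive, nonincreasing and integrable profile, which includes Gaussian, Laplace, Student and stable errors. The answer is governed by a truncated Shannon integral of this profile: the sensor must deliver about one unit of information per length $\varepsilon$ before the obstacles move by $\varepsilon$. Above this threshold, we construct a smooth barrier function that certifies the distance, losing only logarithmic factors in the margin and in the number of scans. Below a sensor-dependent constant fraction of the threshold, and for margins below the noise scale, no method succeeds. The barrier keeps the closed loop safe whenever its quadratic program is feasible.

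## I. Introduction

Control Barrier Functions (CBFs) turn a description of free space into a safety filter [2]. When the environment is unknown, that description has to come from sensor data, and several methods build it directly from point clouds [3], [4] or from a sequence of scans [5].

Zarabini, Di Gregorio and Notarstefano [1] recently gave such a barrier a metric meaning. They calibrate a Gaussian Process (GP) so that its zero-superlevel set stays a prescribed distance from moving obstacles. Their scans, however, consist of exact boundary points. Real returns are displaced, and some are spurious. Since their barrier excludes a ball around every return, denser noisy data can only add excluded balls. Robust designs handle a given bound on the perception error [6] or a given probabilistic model of the obstacles [7]. They do not say how much conservatism the sensor itself forces on every design.

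The closest results are in statistical deconvolution [8], starting with the estimation of an endpoint on the line [9]. Three results concern recovery of a set, in Hausdorff distance, from $n$ samples.

- For smooth, possibly unbounded manifolds under Gaussian noise, [10] bounds the error between $1/\log n$ and $(\log n)^{-1/2+o(1)}$.
- For convex bodies under Gaussian noise, [11] gives the upper bound $\log\log n/\sqrt{\log n}$ and the lower bound $(\log n)^{-2-o(1)}$. Related tail estimators appear in [13].
- For certain bounded supports, [12] obtains $(\log n)^{-1+o(1)}$ without knowing the noise law.

In addition, linear statistics are known to be nearly optimal for testing convex Poisson hypotheses [14], with a risk defined through a convex program. To our knowledge, no earlier work expresses the attainable safety margin as a function of the noise law and the required distance.

We provide such an expression. The paper makes three contributions.

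First, we identify a critical signal-to-noise ratio $s_*$, defined by one scalar equation in the noise spectrum. It can be far smaller than the ratio needed to resolve details of size $\varepsilon$. For Gaussian noise of scale $\sigma$, a usable signal at spatial frequency $1/\varepsilon$ requires a ratio whose logarithm is of order $(\sigma/\varepsilon)^2$. In contrast,
$$\log s_*\asymp(\sigma/\varepsilon)^{2/3}+\sigma^2/(d\varepsilon).$$

Second, we construct a barrier that attains $s_*$ up to logarithmic factors, under the sensing assumptions of Section III. Its main ingredient is a kernel with a sharp edge but almost no high-frequency content. The idea of amplifying the well-observed frequencies in order to discard the others goes back to Carleman's formulas [16]. Here we realize it with a nonnegative mixture of balls.

Third, for margins below the noise scale, we prove a matching lower bound for all methods. The hard environment is simply a flat wall with a doorway. The proof uses minimum-phase factorization, as in Szegő–Kolmogorov prediction theory and Bode's sensitivity integral.

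Section II collects the tools and Section III states the problem. Section IV presents the controller and the two main theorems, which are proved in Section V. Section VI evaluates them for common noise laws. The Appendix proves the supporting results.

*Notation.* $B(z,r)$ is a closed ball, $d_H$ is the Hausdorff distance, $\log_+=\max\{\log,0\}$, and $a\wedge b=\min\{a,b\}$. We write $\hat\psi(\omega)=\int\psi(p)e^{-i\omega\cdot p}dp$ and $\operatorname{sinc}u=(\sin u)/u$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## II. Preliminaries

### A. Poisson Point Clouds

Let $Y$ be a Poisson process with intensity $\mu\le b$, and let $\varphi$ be bounded and integrable. Campbell's formula [20] and the bound $e^u-1-u\le u^2$ for $|u|\le1$ give
$$\mathbb E\exp\Big(\eta\Big[\sum_{y\in Y}\varphi(y)-\int\varphi\mu\Big]\Big)\le e^{\eta^2b\|\varphi\|_2^2}\qquad\text{if }|\eta|\,\|\varphi\|_\infty\le1.\tag{1}$$
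For two Poisson processes with positive intensities $\mu^0,\mu^1$, the Kullback–Leibler divergence is
$$\int\Big(\mu^1\log\frac{\mu^1}{\mu^0}-\mu^1+\mu^0\Big)\le\int\frac{(\mu^1-\mu^0)^2}{\mu^0}.\tag{2}$$

### B. Harmonic Analysis

We use three classical facts, with $\mathbb T=[-\pi,\pi]$.

*Wiener's lemma* [17]. Suppose $\psi\in L^1$ has compactly supported transform and $\chi$ is a characteristic function without zeros. Then $\hat\psi/\chi$ is the transform of an $L^1$ function.

*Outer functions* [18, Ch. 17]. Let $U$ be real and bounded, with mean zero on $\mathbb T$. Then there is a bounded analytic function $O$ on the unit disk with $O(0)=1$ and $|O(e^{i\theta})|=e^{U(\theta)}$ almost everywhere.

*Remez inequality* [19, Sec. 5.1]. Let $q$ be a real trigonometric polynomial of degree $n$ with $|q|\le1$ outside a subset of $\mathbb T$ of measure at most $m\le\pi/2$. Then $\|q\|_\infty\le e^{Cnm}$.

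### C. Control Barrier Functions

Consider $\dot x=f(x)+g(x)u$ with $u\in\mathcal U$. Given a $C^1$ function $H(t,x)$, a gain $\gamma>0$ and a nominal input, the safety filter is
$$u_{\rm safe}=\arg\min_{u\in\mathcal U}\|u-u_{\rm nom}\|^2\quad\text{s.t.}\quad\partial_tH+\nabla_xH^\top(f+gu)\ge-\gamma H.\tag{3}$$
Along any trajectory on which the constraint holds, $e^{\gamma t}H(t,x(t))$ is nondecreasing.

## III. Problem Formulation: Distance Certification from Noisy Scans

A $C^1$ map $P$ sends the state to a protected point in a bounded workspace $\mathcal W\subset\mathbb R^D$, where $D\in\{2,3\}$. The obstacles form a closed set $\mathcal O(t)\subset\mathbb R^D$ with nonempty compact boundary, on whose size we place no bound. The required distance is $d>0$.

**Assumption 1 (motion).** The maps $t\mapsto\mathcal O(t)$ and $t\mapsto\partial\mathcal O(t)$ are $v$-Lipschitz for $d_H$.

**Assumption 2 (noise).** The position error $\xi$ has a known characteristic function $\chi(\omega)=\mathbb Ee^{i\omega\cdot\xi}$. It satisfies $|\chi(\omega)|=\rho(\|\omega\|)$, where $\rho$ is positive, nonincreasing and integrable on $[0,\infty)$.

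Scans are taken at times $t_k=kT$. In scan $k$, boundary points are drawn from a Poisson process with an unknown intensity measure $\Lambda_k$ on $\partial\mathcal O(t_k)$. Each point is displaced by an independent copy of $\xi$. Independent Poisson clutter of known constant intensity $b_0>0$ is then added. The resulting unlabeled cloud is $Y_k$. The measure $\Lambda_k$ may depend on earlier scans, in which case this description is conditional on the past.

**Assumption 3 (coverage).** There are known constants $\lambda,b>0$ such that, for every $k$, the intensity of $Y_k$ is at most $b$ and
$$\Lambda_k(B(p,r))\ge\lambda r^{D-1}\qquad\text{for all }p\in\partial\mathcal O(t_k),\ 0<r\le d.\tag{4}$$

Thus $\lambda$ is a minimum number of returns per unit of boundary area, and (4) is the random counterpart of the complete coverage assumed in [1]. Throughout, we take
$$b\ge b_0+C_0\lambda\int_0^\infty\rho,\tag{5}$$
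where $C_0\ge1$ is an absolute constant fixed in Section V-D. This can always be arranged by enlarging $b$. It ensures that flat walls sampled at a constant multiple of $\lambda$ are admissible.

**Problem 1.** Given a horizon $KT$ and a risk $\alpha\in(0,1)$, construct causally from the scans a $C^1$ function $H$ with the following property. In every admissible environment, with probability at least $1-\alpha$, for all $t\in[0,KT]$ and all $x$,
$$\operatorname{dist}(P(x),\partial\mathcal O(t))\ge d+\Delta\ \Longrightarrow\ H(t,x)\ge0\ \Longrightarrow\ \operatorname{dist}(P(x),\partial\mathcal O(t))\ge d.\tag{6}$$
The *excess* $\Delta$ should be as small as possible.

## IV. Safe Controller: Strategy Description, Guarantee and Optimality

Fix a length $0<\varepsilon\le d/8$. For $s>0$, define
$$I(s)=\varepsilon\int_0^{1/\varepsilon}\min\big\{\log_+\!\big(s\rho(\omega)^2\big),\ \omega d\big\}\,\mathrm d\omega.\tag{7}$$
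The first entry of the minimum is the integrand of Shannon's formula [15] for a filter $\rho$ at signal-to-noise ratio $s$, with $\log_+x$ in place of $\log(1+x)$. The second caps what can be exploited inside an opening of radius $d$. Thus $I(s)$ measures the usable information per length $\varepsilon$.

The function $I$ is continuous and nondecreasing. It vanishes at $s=1$ and tends to $d/(2\varepsilon)\ge4$. We may therefore set
$$s_*=\min\{s:I(s)=1\},\qquad M_*=\frac{b\,s_*}{\lambda^2\varepsilon^{D-2}}.\tag{8}$$
The number $M_*$ will be the critical number of scans. Finally, fix a length $R\ge d$ with $\mathbb P(\|\xi\|\le R)\ge1/2$, and let
$$L=\log\big[(2+bR/\lambda)\,R/\varepsilon\big].$$

The controller pools $M$ scans and marks the grid points that have an obstacle nearby. It then surrounds the marked points by a barrier. As in [1], this barrier is a constant minus a sum of Gaussians and needs no matrix inversion. Successive barriers are blended as in [1], [5].

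---

**Algorithm 1: Distance-certified controller for noisy scans**

*Offline.* Take the kernel $\varphi$ and radius $r$ of Proposition 1, rescaled to the original unit of length. Choose a finite set $\mathcal G$ that comes within $\varepsilon$ of every point of $\mathcal W+B(0,d+2\varepsilon)$. Set $r'=d-r+6\varepsilon$ and $\beta=\varepsilon^{-2}\log(2|\mathcal G|)$. Begin scanning at index $-M$.

*At each scan $k\ge-1$,* compute
$$S_k(z)=\frac1M\sum_{j=k-M+1}^{k}\ \sum_{y\in Y_j}\varphi(y-z)-b_0\int\varphi,\qquad Z_k=\{z\in\mathcal G:S_k(z)\ge\lambda\varepsilon^{D-1}/2\},$$
$$h_k(p)=1-\sum_{z\in Z_k}e^{-\beta(\|p-z\|^2-r'^2)}.$$

*For $t\in[t_k,t_{k+1}]$, $k\ge0$,* apply (3) with
$$H(t,x)=\cos^2\!\Big(\frac{\pi(t-t_k)}{2T}\Big)h_{k-1}(P(x))+\sin^2\!\Big(\frac{\pi(t-t_k)}{2T}\Big)h_k(P(x)).$$

---

**Theorem 1 (Certified safe controller).** Let Assumptions 1–3 and (5) hold, and let $\varepsilon\le d/8$. Suppose that
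$$M\ge C\,L^{2D}\log\!\Big(\frac{2(K+1)|\mathcal G|}{\alpha}\Big)M_*\qquad\text{and}\qquad vMT\le\varepsilon.\tag{9}$$
Then $H$ is continuously differentiable, and the following hold with probability at least $1-\alpha$.

1. **Geometric certification.** Property (6) holds with $\Delta\le CL^2\varepsilon$.
2. **Forward invariance.** Consider a closed-loop trajectory on $[0,KT]$ along which (3) is feasible. If $H(0,x(0))\ge0$ and $P(x(0))\notin\mathcal O(0)$, then $H(t,x(t))\ge0$ and $\operatorname{dist}(P(x(t)),\mathcal O(t))\ge d$ throughout.

**Theorem 2 (Optimality).** Let Assumption 2 and (5) hold, let $\varepsilon\le d/8$, and let $\omega\rho(\omega)$ be nonincreasing for $\omega\ge1/\varepsilon$. Fix a point $p$ and a time $t$. Suppose that the interval $(t-\varepsilon/v,\,t]$ contains at most
$$c\,(b_0/b)\,M_*$$
scans. For $v=0$, count all scans up to time $t$. Then there are two environments satisfying Assumptions 1 and 3 such that:

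1. the distance from $p$ to the obstacles at time $t$ is $d+\varepsilon/2$ in one and $d-\varepsilon/2$ in the other;
2. the laws of all scans up to time $t$ differ by at most $1/3$ in total variation.

In particular, if this happens for some $t\in[0,KT]$, no method solves Problem 1 with $\Delta\le\varepsilon/2$ and $\alpha<1/3$.

The condition on $\omega\rho(\omega)$ is what we mean by a margin below the noise scale.

**Remark 1.** For a fixed sensor, $b/b_0$ is a constant and $L=O(\log(1/\varepsilon))$. The theorems then match up to logarithmic factors in the excess and in the number of scans. For large $M_*$, they also identify $\varepsilon/(M_*T)$ as the critical obstacle speed, in the same sense.

**Remark 2.** Theorem 2 also constrains controllers that use no barrier. Suppose a controller violates the distance with probability at most $\alpha$ in every admissible environment. In the first environment, it is closer than $\varepsilon/2$ to $p$ at time $t$ with probability at most $1/3+\alpha$, although all those positions are safe.

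**Remark 3.** Feasibility of (3) is assumed, as in [1]. In a static environment one may use $H=h_0\circ P$, which needs only $M$ scans and satisfies (6) by the same proof. If moreover $f=0$ and $0\in\mathcal U$, as for a unicycle, then $u=0$ is feasible on the whole certified set.

## V. Theoretical Analysis

In this section and in the Appendix, $\varepsilon$ is the unit of length. This leaves $I$, $s_*$, $M_*$, $L$ and (5) unchanged. Writing $\ell(\omega)=\log_+(s_*\rho(\omega)^2)$, we have
$$\int_0^1\min\{\ell(\omega),\omega d\}\,\mathrm d\omega=1,\qquad M_*=\frac{bs_*}{\lambda^2},\qquad 8\le d\le R\le e^L,\qquad \frac b\lambda\le e^L.\tag{10}$$

### A. Kernel Construction

Averaged over the noise, the kernel should respond to obstacles inside a ball and ignore those slightly outside it. Its $L^2$ norm determines the number of scans required.

**Proposition 1 (Edge kernel).** There are numbers $r\in[3,d]$ and $E\le CL^2$ and a real continuous function $\varphi\in L^1$, all independent of the environment, such that
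$$\|\varphi\|_\infty^2\le\|\varphi\|_2^2\le CL^{2D}s_*.$$
Moreover, $\mathbb E\varphi(p+\xi)=\psi_0(p)+\psi_1(p)$, where:

1. $\psi_0\ge0$ everywhere, $\psi_0\ge1$ on $B(0,r)$, and $\psi_0=0$ outside $B(0,r+E)$;
2. $\int|\psi_1(p-z)|\,\Lambda_k(dp)\le\lambda/4$ for every $z$ and every admissible $\Lambda_k$.

The proof is in Appendix B. It rests on the following one-dimensional result, proved in Appendix A. The result converts the integral in (10) into rapid growth of a positive measure.

**Lemma 1 (Growth from low frequencies).** There is an absolute constant $A\ge4$ with the following property. Let $a\ge2A$ and suppose $\ell(1/a)=0$. Then there are frequencies $1/a\ge\Omega_1\ge\dots\ge\Omega_N\ge4/d$, with $N\ge1$ and $\ell(\Omega_i)\ge Ai$, and a positive measure $m$ on $[0,d/2]$ such that
$$m([0,a^2])\ge G:=2^{\lfloor a/(3A^2)\rfloor}.$$
Furthermore, for $\omega\ge0$,
$$|\hat m(\omega)|\le U(\omega),\qquad|\hat m'(\omega)|\le d\,U(\omega),\qquad U(\omega):=3^{\#\{i\,:\,\Omega_i>2\omega\}}.$$

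Above the frequency $\Omega_1/2$, the transform of $m$ is thus no larger than that of a unit atom. Yet $m$ gathers mass exponential in $a$ within a distance $a^2$.

### B. Hiding a Protrusion

For the lower bound, we divide a wall into unit cells indexed by $j\in\mathbb Z$. The cells with $|j|\le J:=\lceil d\rceil$ form a doorway. The next result shows that filling the last of these cells can be masked by a bounded change of sampling density along the wall.

**Lemma 2 (Masking sequence).** There is a finitely supported real sequence $(\nu_j)$ with $\nu_J=1$, with $\nu_j=0$ for $-J\le j<J$, and with $|\nu_j|\le C$, such that
$$\int_{\mathbb T}\Big|\sum_j\nu_je^{ij\theta}\Big|^2\rho(|\theta|\wedge1)^2\,\mathrm d\theta\le\frac C{s_*}.\tag{11}$$

The proof is in Appendix C.

### C. Proof of Theorem 1

*Concentration.* Let $\Phi=CL^{2D}s_*\ge s_*$ be the bound in Proposition 1, and define
$$\bar S_k(z)=\frac1M\sum_{j=k-M+1}^k\int(\psi_0+\psi_1)(p-z)\,\Lambda_j(dp).$$
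Then $M(S_k-\bar S_k)$ is a sum of $M$ conditionally centered Poisson sums.

Since $\log_+(x^2)\le x$ for $x\ge0$, (10) gives $\sqrt{s_*}\int_0^\infty\rho\ge1$. Hence $b\sqrt{s_*}\ge\lambda$ by (5), and $\eta=\lambda/(8b\Phi)$ satisfies $\eta\|\varphi\|_\infty\le1$. Apply (1) with $\pm\eta$ to each scan in turn, conditionally on the past. Markov's inequality gives
$$\mathbb P\big(|S_k(z)-\bar S_k(z)|\ge\lambda/4\big)\le2e^{-M(\eta\lambda/4-\eta^2b\Phi)}=2e^{-M\lambda^2/(64b\Phi)}.$$
By (9), with probability at least $1-\alpha$, all these deviations are smaller than $\lambda/4$ for $z\in\mathcal G$ and $-1\le k<K$. We work on this event.

*Marked points.* Write $\delta_k(p)=\operatorname{dist}(p,\partial\mathcal O(t_k))$. By (9), the boundary at each pooled scan is within Hausdorff distance $1$ of $\partial\mathcal O(t_k)$.

If $\delta_k(z)\le r-2$, then in each pooled scan $B(z,r)$ contains a unit ball centered on the boundary. Proposition 1 and (4) give $\bar S_k(z)\ge3\lambda/4$. If $\delta_k(z)>r+E+1$, then $\psi_0$ contributes nothing, and $\bar S_k(z)\le\lambda/4$. Thus, for $z\in\mathcal G$,
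$$\delta_k(z)\le r-2\ \Longrightarrow\ z\in Z_k\ \Longrightarrow\ \delta_k(z)\le r+E+1.\tag{12}$$

*Scan barriers.* Let $p\in\mathcal W$ satisfy $\delta_k(p)<d+2$. Move from $p$ toward a nearest boundary point by $\max\{\delta_k(p)-r+3,0\}$. Choose $z\in\mathcal G$ within distance $1$ of the point reached. Then $\delta_k(z)\le r-2$ and $\|p-z\|<d-r+6=r'$. Therefore $z\in Z_k$ and $h_k(p)<0$.

Suppose instead that $\delta_k(p)\ge d+E+8$. By (12), $\|p-z\|\ge r'+1$ for every $z\in Z_k$. Hence $h_k(p)\ge1-|\mathcal G|e^{-\beta}=1/2$.

*Composition.* The barrier $h_k$ is used only during $[t_k,t_k+2T]$. In that time the boundary moves by at most $2$. Since $H$ is a convex combination of the barriers in use, (6) holds with $\Delta=E+10\le CL^2$. At each switching time, the two expressions for $H$ agree and have zero time derivative, so $H$ is $C^1$.

*Invariance.* By Section II-C, $H(t,x(t))\ge0$. By (6), the function $t\mapsto\operatorname{dist}(P(x(t)),\mathcal O(t))$ takes values in $\{0\}\cup[d,\infty)$. It is continuous by Assumption 1 and positive at $t=0$. It therefore stays in $[d,\infty)$. $\square$

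### D. Proof of Theorem 2

*The environments.* Both obstacles lie in the hyperplane $\{y_D=0\}$, so each equals its own boundary. Environment 0 is the static wall
$$\mathcal V=\{y:\ y_D=0,\ \ |y_1|\ge J+\tfrac12,\ \ \|y\|_\infty\le J'\}.$$
We take $J'$ larger than $J+2d+1$, and larger than $|j|+1$ whenever $\nu_j\ne0$.

For $\zeta\in[0,1]$, define the tile
$$\mathcal T_\zeta=\{y:\ y_D=0,\ \ \|y\|_\infty\le\tfrac12,\ \ y_1\ge\tfrac12-\zeta\}.$$
At a time $t'\le t$, environment 1 is $\mathcal V\cup(\mathcal T_\zeta+Je_1)$ with $\zeta=\max\{0,1-v(t-t')\}$. It is static after time $t$. Assumption 1 holds in both environments.

After a translation, we may take $p=(J-d)e_1$. Its distances to the two obstacles at time $t$ are $d+\frac12$ and $d-\frac12$.

*The sampling.* Every ball of radius $r\le d$ centered on either obstacle contains obstacle area at least $c_1r^{D-1}$, with $c_1>0$ absolute. For $r\le4$, this holds because each obstacle is a union of unit segments ($D=2$) or unit squares ($D=3$). For $r>4$, the ball contains a ball of radius $r/2$ centered on $\mathcal V$.

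With respect to area on the hyperplane, choose the sampling densities
$$\lambda^0=\frac\lambda{c_1}(1+\|\nu\|_\infty)\mathbf 1_{\mathcal V},\qquad\lambda^1=\lambda^0+\frac\lambda{c_1}\sum_j\nu_j\mathbf 1_{\mathcal T_\zeta+je_1}.$$
By Lemma 2, each density vanishes off its obstacle. On the obstacle, it lies almost everywhere between $\lambda/c_1$ and $C_0\lambda$, for an absolute constant $C_0$. This fixes $C_0$ and gives (4).

By Fourier inversion, the density of $\xi_D$ is at most $\int_0^\infty\rho$. The scan intensities therefore satisfy $b_0\le\mu^0,\mu^1\le b$ by (5). Thus Assumption 3 holds.

*Indistinguishability.* Write $\omega=(\omega',\omega_D)$, and let $\theta\in\mathbb T$ be congruent to $\omega_1$ modulo $2\pi$. Then $\|\omega\|\ge\max\{|\theta|,|\omega_D|\}$. Since $\rho(u)\le\rho(1)/u$ for $u\ge1$,
$$\int_{\mathbb R}\rho(\|\omega\|)^2\,\mathrm d\omega_D\le2\rho(|\theta|\wedge1)^2+2\int_1^\infty\rho^2\le4\rho(|\theta|\wedge1)^2.$$
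The indicators of the tiles $\mathcal T_\zeta+je_1$ are orthogonal. Hence, for every bounded $2\pi$-periodic function $F\ge0$,
$$\int_{\mathbb R^{D-1}} F(\omega_1)\,|\hat{\mathbf 1}_{\mathcal T_\zeta}(\omega')|^2\,\mathrm d\omega'=(2\pi)^{D-2}\zeta\int_{\mathbb T}F.$$
Plancherel's identity and (11) now give $\|\mu^1-\mu^0\|_2^2\le C\lambda^2/s_*$.

By (2), each scan in $(t-1/v,t]$ contributes divergence at most
$$\frac{C\lambda^2}{b_0s_*}=\frac{Cb}{b_0M_*}.$$
Earlier scans have identical laws in the two environments. For small enough $c$, the total divergence is at most $2/9$. Pinsker's inequality bounds the total variation by $1/3$.

Finally, take $p=P(x)$ for some state $x$. A solution of Problem 1 with $\Delta\le1/2$ gives $H(t,x)\ge0$ with probability at least $1-\alpha$ in environment 0 and at most $\alpha$ in environment 1. Hence $1-2\alpha\le1/3$, that is, $\alpha\ge1/3$. $\square$

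## VI. Examples

We evaluate (8) for two families. Constants in this section may depend on $q$.

**Corollary 1.** Let $\varepsilon\le\min\{\sigma,d/8\}$.

1. If $\rho(\omega)=e^{-(\sigma\omega)^q}$ with $0<q\le2$, then
$$\log s_*\asymp\Big(\frac\sigma\varepsilon\Big)^{q/(q+1)}+\Big(\frac{\sigma^2}{d\varepsilon}\Big)^{q/2}.$$
2. If $\rho(\omega)=(1+\sigma^2\omega^2)^{-q/2}$ with $q>1$, then $s_*\asymp(\sigma/\varepsilon)^{2q}$.

*Proof.* For item 1, put $k=\log s$ and $\Omega=(k/4)^{1/q}/\sigma$. The integrand of (7) vanishes beyond $2^{1/q}\Omega$, so $I(s)\le C\varepsilon\Omega\min\{k,\Omega d\}$.

On $[0,\Omega]$ we have $\log(s\rho^2)\ge k/2$. If $\Omega\le1/\varepsilon$, this gives $I(s)\ge\frac14\varepsilon\Omega\min\{k,\Omega d\}$. If $\Omega>1/\varepsilon$ and $k\ge4$, it gives $I(s)\ge1$. Solving $\varepsilon\Omega\min\{k,\Omega d\}\asymp1$ for $k$ proves the claim.

For item 2, the choice $s=e^2\rho(1/\varepsilon)^{-2}$ gives $I(s)\ge1$. Conversely,
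$$I(s)\le\varepsilon\int_0^\infty\log_+\big(s(\sigma\omega)^{-2q}\big)\,\mathrm d\omega=2q\,\frac\varepsilon\sigma\,s^{1/(2q)}.\qquad\square$$

Now fix the sensor, $d$, $\mathcal W$ and $\alpha<1/3$. Let $\Delta_M$ be the infimum of the excess attainable from $M$ scans of a static environment. In both families, $\omega\rho(\omega)$ is eventually decreasing, and one can take $|\mathcal G|=O(\varepsilon^{-D})$. Theorems 1 and 2, with Remark 3, give the following orders as $M\to\infty$.

| Noise | Lower bound on $\Delta_M$ | Upper bound on $\Delta_M$ |
|---|---|---|
| Gaussian (item 1, $q=2$) | $(\log M)^{-1}$ | $(\log\log M)^2(\log M)^{-1}$ |
| Stable, $1\le q<2$ | $(\log M)^{-2/q}$ | $(\log\log M)^2(\log M)^{-2/q}$ |
| Stable, $0<q<1$ | $(\log M)^{-1-1/q}$ | $(\log\log M)^2(\log M)^{-1-1/q}$ |
| Laplace type (item 2) | $M^{-1/(2q+D-2)}$ | $(\log M)^{C}M^{-1/(2q+D-2)}$ |

The exponent changes form at the Cauchy law, $q=1$. For lighter tails, the cap $\omega d$ in (7) is eventually the limiting effect. For heavier tails, the uncapped Shannon integral is.

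## VII. Conclusions

For the sensors considered, one integral of the noise spectrum determines the data needed for a distance certificate. The upper and lower bounds differ by logarithmic factors and by the ratio of peak intensity to clutter intensity. The certificate is computed from kernel sums and requires neither smoothness nor convexity of the obstacles.

The analysis assumes a calibrated sensor and no occlusion. It does not cover spectra with zeros, such as that of uniform noise in a ball. The lower bound uses clutter and walls of unrestricted length. The constants have not been optimized, and the controller has not been tested numerically.

## Appendix

### A. Proof of Lemma 1

*An elementary filter.* Fix a smooth function $\tau:[0,\infty)\to[0,2]$ that vanishes on $[1,\infty)$ and equals $1+t$ on $[0,1/2]$. Set
$$Q(u)=1+\int_0^\infty e^{-iut}\tau(t)\,\mathrm dt.$$
Then $|Q|\le3$ and $|Q'|\le1$. Integration by parts gives $Q(u)=1-i/u-1/u^2+O(u^{-3})$, so
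$$|Q(u)|^2=1-u^{-2}+O(u^{-3}).$$
There is therefore an absolute constant $A\ge4$ such that $|Q(u)|\le1$ for $u\ge A/4$.

*The frequencies.* Let $N\ge0$ be the largest integer with $\ell(AN/d)\ge AN$. For $1\le i\le N$, put $\Omega_i=\max\{\omega:\ell(\omega)\ge Ai\}$. Then $AN/d\le\Omega_i\le1/a$.

By the maximality of $N$ and the monotonicity of $\ell$,
$$\min\{\ell(\omega),\omega d\}\le\min\{\ell(\omega),A(N+1)\}\le A\big(1+\#\{i:\Omega_i\ge\omega\}\big).$$
The left side vanishes beyond $1/a$. Integrating over $[0,1/a]$ and using (10), we get $1\le A/a+A\sum_i\Omega_i$. Hence
$$\sum_i\Omega_i\ge\frac1{2A}.\tag{13}$$
In particular, $N\ge1$ and $\Omega_i\ge4/d$.

*The measure.* Set $w_i=A/(2\Omega_i)$. Let $m$ be the convolution of the $N$ measures
$$\delta_0+w_i^{-1}\tau(t/w_i)\,\mathrm dt,$$
where $\delta_0$ is the unit atom at the origin. Since $\sum_iw_i\le d/2$, the measure $m$ is supported in $[0,d/2]$.

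Its transform is $\prod_iQ(w_i\omega)$. The $i$-th factor has modulus at most $3$ everywhere, and at most $1$ when $2\omega\ge\Omega_i$. This gives the bound on $\hat m$. The product rule gives $|\hat m'|\le U\sum_iw_i\le dU$.

*Growth.* We have $w_i\ge2a$. The absolutely continuous part of the $i$-th factor therefore gives $[0,a]$ mass at least $x_i:=a/w_i\le1/2$. By (13), $\sum_ix_i\ge a/A^2$.

We can thus form greedily $n=\lfloor a/(3A^2)\rfloor$ disjoint groups of indices, each with $2\le\sum x_i<5/2$. Within a group, keep the terms that use the continuous part of one factor and the atoms of all the others. This shows that the convolution over the group gives $[0,a]$ mass at least $2$. Using the atoms of all ungrouped factors, we obtain $m([0,na])\ge2^n$. Since $na\le a^2$, the lemma follows. $\square$

### B. Proof of Proposition 1

For $l>0$, let $\Theta_l(p)=\prod_{j=1}^D\operatorname{sinc}^2(p_j/l)$. Its transform is nonnegative and supported in $B(0,4/l)$. Also,
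$$\Theta_l(p)\ge1-\frac{\|p\|^2}{3l^2},\qquad\Theta_l(p)\le\frac14\ \text{ if }\|p\|\ge4l,\qquad\int\Theta_l=(\pi l)^D.$$

A boundary point in $B(z,u)$ produces a return in $B(z,u+R)$ with probability at least $1/2$. Assumption 3 thus gives $\Lambda_k(B(z,u))\le Cb(u+R)^D$. Summing the bound $\Theta_l(p)\le\prod_j\min\{1,l^2/p_j^2\}$ over cubes of side $R+l$ yields
$$\int\Theta_l(p-z)\,\Lambda_k(dp)\le Cb(R+l)^D.\tag{14}$$

Let $a=\lceil C_1L\rceil$, where $C_1$ is a large absolute constant, and let $E=16a^2$. We construct a real function $\psi=\psi_0+\psi_1\in L^1$ that satisfies items 1 and 2, has spectrum in $B(0,1)$, and obeys
$$\int\frac{|\hat\psi(\omega)|^2}{\rho(\|\omega\|)^2}\,\mathrm d\omega\le Ca^{2D}s_*.\tag{15}$$

This suffices. Define $\hat\varphi=\hat\psi/\chi$. Then $\varphi$ is real, and it is integrable by Wiener's lemma. Fourier inversion gives $\mathbb E\varphi(p+\xi)=\psi(p)$. Plancherel's identity and (15) bound $\|\varphi\|_2$. The Cauchy–Schwarz inequality on $B(0,1)$ gives $\|\varphi\|_\infty\le\|\varphi\|_2$.

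**Case 1: $\ell(1/a)>0$.** Here a band-limited bump is enough. Take $r=3$ and
$$\psi=2(\Theta_{4a^2})^a,\qquad\psi_0=\psi\,\mathbf 1_{B(0,16a^2)},\qquad\psi_1=\psi-\psi_0.$$
Item 1 follows from the lower bound on $\Theta_l$.

Since $0\le\psi_1\le2\cdot4^{1-a}\Theta_{4a^2}$, inequality (14) bounds the integral in item 2 by $C4^{-a}b(R+4a^2)^D$. By (10), this is at most $\lambda/4$ for large $C_1$.

The spectrum of $\psi$ lies in $B(0,1/a)$, where $\rho^{-2}\le s_*$. As $\|\psi\|_2^2\le4(4\pi a^2)^D$, (15) follows.

**Case 2: $\ell(1/a)=0$.** Now (10) gives $1\le d/(2a^2)$. Hence $r:=d-a^2-2$ lies in $[3,d]$. Take $m$, $\Omega_i$, $G$ and $U$ from Lemma 1.

*Step 1: a mixture of balls.* On $\mathbb R^3$, define
$$F(p)=\int\mathbf 1\{\|p\|\le d-t\}\,m(dt).$$
Then $F\ge0$ everywhere, $F=0$ outside $B(0,d)$, and $F\ge G$ on $B(0,d-a^2)$. With $u=\|\omega\|$,
$$\hat F(\omega)=\frac{4\pi}{u^3}\int\Big[\sin\big((d-t)u\big)-(d-t)u\cos\big((d-t)u\big)\Big]m(dt).$$
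By Lemma 1, the integral has modulus at most $(1+2du)U(u)$. For $u\le1/d$ we have $U(u)=3^N$, and we use instead $|\hat F|\le Cd^3\hat m(0)\le Cd^33^N$. Altogether,
$$|\hat F(\omega)|\le C\,U(u)\min\{d^3,\ d/u^2\}.\tag{16}$$

If $D=2$, replace $F$ by its integral over the third coordinate. This restricts $\hat F$ to a plane, so (16) still holds. In both dimensions, $F$ is nonnegative, vanishes outside $B(0,d)$, and is at least $G$ on $B(0,r+1)$.

Let $F_0$ be the convolution of $F/G$ with the uniform probability density on $B(0,1)$. Then $F_0\ge0$ everywhere, $F_0\ge1$ on $B(0,r)$, and $F_0=0$ outside $B(0,d+1)$.

*Step 2: removing high frequencies.* Define $F_1$ by $\hat F_1=\hat F_0\mathbf 1_{B(0,\Omega_1/2)}$. On the discarded frequencies, $U=1$. The function $\min\{d^3,d/\|\omega\|^2\}$ has $L^2(\mathbb R^D)$ norm at most $Cd^3$, and the smoothing density is in $L^2$. The Cauchy–Schwarz inequality therefore gives
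$$\|F_1-F_0\|_\infty\le Cd^3/G.$$

*Step 3: localization.* Set
$$\psi=2\Theta_{4R}F_1,\qquad\psi_0=2\Theta_{4R}F_0,\qquad\psi_1=\psi-\psi_0.$$
The function $\psi$ is real and integrable. Item 1 holds because $2\Theta_{4R}\ge1$ on $B(0,d)$ and $d+1\le r+E$. By (14) and (10),
$$\int|\psi_1(p-z)|\,\Lambda_k(dp)\le\frac{Cd^3bR^D}G\le\frac{C\lambda e^{7L}}G.$$
Since $G$ is exponential in $a$, this is at most $\lambda/4$ for large $C_1$. This proves item 2.

*Step 4: noise amplification.* Multiplication by $\Theta_{4R}$ averages the transform over shifts of length at most $1/R\le1/d\le\Omega_N/4$. The spectrum of $\psi$ therefore lies in $B(0,\Omega_1)$.

Fix $\omega$ in this ball, and let $n=\#\{i:\Omega_i\ge\|\omega\|\}\ge1$. Suppose that $\|\tilde\omega-\omega\|\le1/d$ and $\Omega_i>2\|\tilde\omega\|$. Then $\|\omega\|<\Omega_i/2+\Omega_i/4<\Omega_i$. It follows that $U(\|\tilde\omega\|)\le3^n$, and (16) gives
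$$|\hat\psi(\omega)|\le Cd^3\,3^n/G.$$
On the other hand, $\|\omega\|\le\Omega_n$, so
$$s_*\rho(\|\omega\|)^2\ge e^{An}\ge9^n.$$
Thus $|\hat\psi|^2/\rho^2\le Cd^6G^{-2}s_*\le s_*$ for large $C_1$. Integrating over $B(0,\Omega_1)$ proves (15). $\square$

### C. Proof of Lemma 2

Let $\theta_0>0$ be the unique solution of $\ell(\theta_0)=\theta_0d$. On $[0,\theta_0]$, the integrand in (10) equals $\omega d$. Hence $(\theta_0\wedge1)^2d/2\le1$, and $d\ge8$ gives $\theta_0\le1/2$. Put
$$\Gamma=[-\theta_0,\theta_0],\qquad V(\theta)=\min\{\ell(|\theta|\wedge1),\ \theta_0d\}.$$
By (10),
$$\int_0^1V=\theta_0^2d+\int_{\theta_0}^1\ell\le2.$$
Since $V$ is even and nonincreasing in $|\theta|$, its mean $\bar V$ over $\mathbb T$ is at most $2$. Moreover,
$$V=\theta_0d\ \text{ on }\Gamma,\qquad s_*\rho(|\theta|\wedge1)^2\le e^{V(\theta)}\le e^{\theta_0d}\ \text{ off }\Gamma.\tag{17}$$

*Step 1: an inequality for the doorway.* Let $q$ be a nonzero trigonometric polynomial of degree at most $J$, and let $X=\int_{\mathbb T\setminus\Gamma}|q|^2$. By Markov's inequality, $|q|^2\le X/\theta_0$ outside a set of measure at most $3\theta_0<\pi/2$. The Remez inequality, applied to $|q|^2$, gives $\int_\Gamma|q|^2\le2Xe^{CJ\theta_0}$. Since $J\le2d$, there is an absolute constant $C_2$ such that
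$$\|q\|_{L^2(\mathbb T)}\le2e^{C_2\theta_0d}\,\|q\|_{L^2(\mathbb T\setminus\Gamma)}.\tag{18}$$

*Step 2: masking from one side.* Let $O$ be the outer function with $O(0)=1$ and boundary modulus $e^{(C_2+1)(\bar V-V)}$. Define $u(\theta)=e^{iJ\theta}O(e^{i\theta})$. Its Fourier coefficient of index $J$ is $1$, and all coefficients of smaller index vanish. Also,
$$|u|\le Ce^{-(C_2+1)V}.$$

*Step 3: removing the lowest frequencies.* Give the trigonometric polynomials of degree at most $J$ the inner product of $L^2(\mathbb T\setminus\Gamma)$. By the Riesz representation theorem, one such polynomial $w$ satisfies
$$\int_{\mathbb T\setminus\Gamma}w\,\bar q=\int_\Gamma u\,\bar q$$
for all such $q$. By (18) and (17),
$$\|w\|_{L^2(\mathbb T\setminus\Gamma)}\le2e^{C_2\theta_0d}\|u\|_{L^2(\Gamma)}\le Ce^{-\theta_0d}.$$

Let $(\nu_j)$ be the Fourier coefficients of $(u+w)\mathbf 1_{\mathbb T\setminus\Gamma}$. For $|j|\le J$, they agree with those of $u$. Their $\ell^2$ norm is at most $C$. By (17), the left side of (11), multiplied by $s_*$, is at most
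$$2\int_{\mathbb T\setminus\Gamma}|u|^2e^V+2e^{\theta_0d}\,\|w\|^2_{L^2(\mathbb T\setminus\Gamma)}\le C.$$

*Step 4: a real, finite sequence.* The weight in (11) is even, so taking real parts preserves all these properties. The weight is also bounded. Truncating the sequence far enough out therefore changes the left side of (11) by at most $1/s_*$. $\square$
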